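# HOW MANY BRACKETS DOES ADAPTIVE TRUNCATION NEED?

Claude

*Autonomous unpublished manuscript*

# COMBIEN DE CROCHETS FAUT-IL POUR LA TRONCATURE ADAPTATIVE ?

ABSTRACT. – Pollard's abstract maximal inequality for bracketing with adaptive truncation involves a product N(y)N(y/2) of bracketing numbers. When the underlying function space contains the constants, we replace the product by N(y/2)^{1+ε}, at the cost of a factor O(1/ε). No replacement of the form N(y/2)^{1+o(1)} is possible with a universal constant. This lower bound uses a non-Hilbertian norm. For the exponent one we also give an example in L². There is a stationary sequence that obeys the usual maximal inequality for finite sets, with the truncation level lowered by an arbitrarily slowly growing factor. For some uniformly bounded class the corresponding bracketing integral converges, yet the empirical process is unbounded in probability.

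MSC: primary 60E15; secondary 60F17, 05C38

RÉSUMÉ. – Lorsque l'espace de fonctions contient les constantes, le produit N(y)N(y/2) de l'inégalité maximale abstraite de Pollard peut être remplacé par N(y/2)^{1+ε}, mais pas en général par N(y/2)^{1+o(1)}. Pour l'exposant un, nous donnons aussi un contre-exemple stationnaire en norme L².

## 1. Introduction

In ordinary chaining, each point of a fine net is joined to one point of a coarser net, so there are only as many links as points. Bracketing arguments spend more. The truncation applied to a function is dictated by the brackets that contain it, and two functions in the same fine bracket may lie in different coarse brackets. The classical remedy is to intersect all the coarser partitions. Pollard [14] found a recursion that intersects only two consecutive partitions, and showed that it works under a short list of axioms. This paper asks how much of the remaining product is needed.

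*Remark.* – As in [14], the symbol $\mathbb P$ also denotes expectation, and a set stands for its indicator. Suprema that might not be measurable are given outer expectations.

DEFINITION 1. – *A system consists of a vector space $\mathcal U$ of real functions, subadditive maps $\|\cdot\|$ and $\rho$ from $\mathcal U$ to $[0,\infty)$, a $[0,\infty]$-valued functional $\mathfrak m$ on subsets of $\mathcal U$, and nondecreasing functions $G>0$, $H\ge0$, $D\ge0$, such that:*

(i) *$\mathcal U$ is stable under multiplication by $\{g\le c\}$ and $\{g>c\}$, for $g\in\mathcal U$ and $c\in\mathbb R$;*

(ii) *$|g|\le|g'|$ implies $\|g\|\le\|g'\|$ and $\rho(g)\le\rho(g')$;*

(iii) *$\mathcal G\subseteq\mathcal G'+\mathcal G''$ implies $\mathfrak m(\mathcal G)\le\mathfrak m(\mathcal G')+\mathfrak m(\mathcal G'')$;*

(iv) *$\mathfrak m(\mathcal G)\le\delta H(M)$ whenever $\mathcal G$ consists of $M$ functions with $\|g\|\le\delta$ and $|g|\le\delta/G(M)$;*

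(v) *$\mathfrak m(\mathcal G)\le\mathfrak m(\mathcal H)+\sup_{\mathcal H}\rho$ whenever each $g\in\mathcal G$ satisfies $|g|\le h$ for some $h\in\mathcal H$;*

(vi) *$\rho(g\{|g|>\|g\|/t\})\le\|g\|D(t)$ for $g\in\mathcal U$ and $t>0$.*

*We write $K(M):=H(M)+D(2G(M))$.*

The model case is a sequence $\{\xi_i\}$ with common marginal $P$. Put $\mathcal S_ng:=\sum_{i\le n}(g(\xi_i)-Pg)$ and $\nu_n:=\mathcal S_n/\sqrt n$, and take

$$\mathfrak m(\mathcal G)=\mathbb P\sup_{\mathcal G}|\mathcal S_ng|,\qquad \|g\|^2=nPg^2,\qquad \rho(g)=2nP|g|,\qquad D(t)=2t. \tag{1}$$

Only (iv) then depends on the joint distribution [14, Lemmas 4 and 5]. Under independence it holds with $G(M)=\ell(M):=\sqrt{\log 2M}$ and $H$ a multiple of $\ell$.

A *bracketing of size $\delta$* of a class $\mathcal F\subseteq\mathcal U$ is a partition of $\mathcal F$ together with maps $A,B:\mathcal F\to\mathcal U$, constant on cells, for which $\|B(f)\|\le\delta$ and the remainder $R(f):=f-A(f)$ satisfies $|R(f)|\le B(f)$. The least number of cells is $N(\delta)$, which we assume finite. We abbreviate $\mathfrak m\{g(f):f\in\mathcal F\}$ to $\mathfrak m(g)$.

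Fix $\delta>0$ and a nonincreasing integer-valued function $n(y)\ge N(y)$. Take minimal bracketings $(A_i,B_i)$ of sizes $\delta_i:=2^{-i}\delta$, and define

$$\beta_i:=\delta_i/G(n(\delta_i)),\qquad \Delta_i:=\mathfrak m(R_i\{B_i\le\beta_i\}).$$

THEOREM 2 (Pollard [14, Theorem 8]). – *If $n(y)=N(y)N(y/2)$ then, for a universal constant $C$,*

$$\Delta_0\le\Delta_i+C\int_{\delta_{i+2}}^{\delta_1}K(n(y))\,dy\qquad\text{for every }i. \tag{2}$$

The product is harmless when $K(N^2)=O(K(N))$, but otherwise it can matter. If $K(N)=N^{1/p}$ and $N(y)\asymp y^{-a}$, for instance, the integral converges at zero only for $a<p/2$. By contrast, if (iv) holds with no restriction on $|g|$, ordinary chaining bounds finite classes by a multiple of $\int H(N(y))\,dy$, whatever the function $H$ (compare [13] and [9, Theorem 11.1]). One might therefore expect the product to be an artefact of the proof. It nearly is, but not entirely.

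* If $\mathcal U$ contains the constants, (2) holds with $n(y)=\lfloor N(y/2)^{1+1/t}\rfloor$ and $C=372t$, for each positive integer $t$ (Theorem 5). In the example just given, the range becomes $a<p$.
* No choice $n(y)=N(y/2)^{1+o(1)}$ makes (2) true for all systems, however the minimal bracketings are selected (Theorem 8). The factor $t$ in our recursive inequality also has the right order (Proposition 9).
* In the model case (1), with a stationary sequence and $G,H$ not depending on $n$, finiteness of $\int_0^1K(N(y))\,dy$ for $\mathcal L^2(P)$ brackets does not even make $\nu_n$ bounded in probability (Theorem 13).

The counterexamples use functions $K$ with $K(N^2)/K(N)$ large for some $N$, as they must.

## 2. Sparse covers

Up to $N^2$ differences $A_{i+1}-A_i$ can occur in one step of the recursion. We will express all of them through about $N^{1+1/t}$ longer differences.

LEMMA 3. – *Let $t$ be a positive integer. A graph with at most $N$ vertices has a set $\mathcal E$ of at most $N^{1+1/t}$ ordered pairs $(c,v)$ of vertices, each at graph distance at most $t$, with the following property. If $v$ and $v'$ are equal or adjacent, then $(c,v)$ and $(c,v')$ both belong to $\mathcal E$ for some $c$.*

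*Proof.* – Choose a vertex $c$, and let $V_i$ be the ball of radius $i$ about it. Since $\#V_t\le N$, some $i<t$ has $\#V_{i+1}\le N^{1/t}\#V_i$. Record the pairs $(c,v)$ with $v\in V_{i+1}$, delete $V_i$, and repeat in the remaining graph. At most $N^{1/t}$ pairs are recorded per deleted vertex. Two adjacent vertices are both recorded at the first step that deletes either of them. □

Truncation destroys additivity, but only on sets that (vi) controls. Indeed, suppose $g$ ranges over at most $M$ functions with $\|g\|\le\delta$, and put $\lambda=\delta/G(M)$. If $\mathcal U$ contains the constants, then $\lambda\{|g|>\lambda\}$ belongs to $\mathcal U$. It is at most $|g|\{|g|>\lambda\}$, so (ii), (iv) and (vi) give

$$\mathfrak m(\lambda\{|g|>\lambda\})+\sup_g\rho(\lambda\{|g|>\lambda\})\le\delta K(M). \tag{3}$$

LEMMA 4. – *Suppose $\mathcal U$ contains the constants. Let $(A,B)$ and $(A',B')$ be any two bracketings of $\mathcal F$ of size $\delta$, each with at most $N$ cells. If $M\ge\lfloor N^{1+1/t}\rfloor$ and $\beta=\delta/G(M)$, then*

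$$\mathfrak m(R\{B\le\beta\})\le\mathfrak m(R'\{B'\le\beta\})+92t\,\delta K(M).$$

*Proof.* – Select one function $f_0$ from each cell of the first bracketing, and put $A''(f):=A'(f_0)$ on that cell. Then $\|A''-A\|\le2\delta$ and $\|A'-A''\|\le4\delta$.

Join two values of $A'$ when their difference has norm at most $4\delta$. Lemma 3 supplies $c=c(f)$ such that $(c,A')$ and $(c,A'')$ belong to $\mathcal E$. Define

$$g_1=A''-A,\quad g_2=c-A'',\quad g_3=A'-c,\quad g_4=4tB,\quad g_5=4tB'.$$

Each $g_s$ ranges over at most $M$ functions, of norm at most $4t\delta$. With $\lambda=4t\beta$, define $e=e(f)$ by

$$R\{B\le\beta\}=R'\{B'\le\beta\}+\sum_{s\le3}g_s\{|g_s|\le\lambda\}+e.$$

Because $R-R'=g_1+g_2+g_3$, the function $e$ vanishes wherever all five $|g_s|$ are at most $\lambda$. Elsewhere $|e|\le2\beta+3\lambda$. Hence

$$|e|\le4\sum_{s\le5}\lambda\{|g_s|>\lambda\}.$$

By (v), (iii) and (3), $\mathfrak m(e)\le80t\delta K(M)$. By (iv), the three truncated links contribute at most $12t\delta H(M)$. □

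THEOREM 5. – *Suppose $\mathcal U$ contains the constants. Let $t$ be a positive integer, and let $\varphi:\mathbb N\to\mathbb N$ be nondecreasing with $\varphi(N)\ge\lfloor N^{1+1/t}\rfloor$. Then (2) holds for $n(y)=\varphi(N(y/2))$, with $C=372t$.*

*Proof.* – Write $n_i=n(\delta_i)$. Lemma 4 gives

$$\Delta_i\le\mathfrak m(R_{i+1}\{B_{i+1}\le\beta_i\})+92t\,\delta_iK(n_i).$$

Lowering the truncation level from $\beta_i$ to $\beta_{i+1}$ removes a function dominated by $B_{i+1}\{\beta_{i+1}<B_{i+1}\le\beta_i\}$. By (iv)–(vi), its contribution is at most $\delta_iH(n_i)+\delta_{i+1}D(G(n_{i+1}))$. Thus

$$\Delta_i\le\Delta_{i+1}+93t\,\delta_iK(n_{i+1})\le\Delta_{i+1}+372t\int_{\delta_{i+2}}^{\delta_{i+1}}K(n(y))\,dy.$$

Iterate. □

The lower bounds will be aimed at a consequence of (2) that does not mention any particular bracketing.

LEMMA 6. – *Suppose $\mathcal U$ contains the constants, (2) holds, and $\Delta_i\to0$. If $\|f\|\le\delta$ and $|f|\le\beta_0$ for all $f\in\mathcal F$, then*

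$$\mathfrak m(\mathcal F)\le(C+3)\int_0^\delta K(n(y))\,dy.$$

*Proof.* – With $T=\{B_0\le\beta_0\}$, write $f=R_0T+A_0T+fT^c$. The second term has norm at most $2\delta$ and absolute value at most $2\beta_0$. The third is dominated by $\beta_0\{B_0>\beta_0\}$. By (iv), (v) and (3), $\mathfrak m(\mathcal F)\le\Delta_0+3\delta K(n(\delta))$. Now use (2) and the monotonicity of $n$. □

## 3. The exponent cannot tend to one

We will add together $k$ processes, carried by functions of $k$ very different heights. Each process is close to one at the same random point $\omega$ of a locally tree-like set, and each decays slowly along a different branch at $\omega$. A net that misses $\omega$ sees at most one of the $k$ processes at a time.

Given partitions $\mathcal P_0,\dots,\mathcal P_k$ of a set $\Omega$, say that the cells of $\mathcal P_l$ have *type* $l$. The *incidence graph* joins each point to the $k+1$ cells containing it. Paths in this graph do not repeat vertices.

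LEMMA 7. – *Let $k,r\ge1$ and $d\ge2$ be integers, and put $d_l=d^{2(k+1-l)}$. There is a finite set $\Omega$ with partitions $\mathcal P_0,\dots,\mathcal P_k$ into cells, and partitions $\mathcal K_1,\dots,\mathcal K_k$ into blocks, such that:*

(a) *cells of type $l$ have $d_l$ points, and $\#\Omega\le d^{c(k,r)}$, where $c(1,r)=56r$;*

(b) *each cell of type less than $j$ lies in one block of $\mathcal K_j$;*

(c) *the incidence graph has no cycle through at most $4r$ cells, and a path through at most $4r$ cells that joins two points of one block of $\mathcal K_j$ uses only types less than $j$.*

*Proof.* – By a theorem of Erdős and Sachs [8], for $s\ge3$ and $g\ge2$ there is an $s$-regular graph on at most $4s^g$ vertices with no cycle of length at most $g$.

Let $\Omega_0$ be a single cell of type 0. Given $\Omega_{j-1}$, apply that theorem with $s=d_j\#\Omega_{j-1}$ and $g=8r$. Pass to the bipartite double cover, and split vertices so that left degrees equal $\#\Omega_{j-1}$ and right degrees equal $d_j$. The resulting graph $\Gamma_j$ has at most $4s^{8r+1}$ edges and no cycle of length at most $8r$.

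Let $\Omega_j$ be its edge set. Identify the edges at each left vertex with a copy of $\Omega_{j-1}$, cells included. The edges at a right vertex form a cell of type $j$. Finally let $\Omega=\Omega_k$, and let $\mathcal K_j$ consist of the copies of $\Omega_{j-1}$. Properties (a) and (b) follow.

Suppose a cycle or path violates (c), and let $i$ be the largest type it uses. Then $i\ge1$ for a cycle and $i\ge j$ for a path. It stays inside one copy of $\Omega_i$, so we can follow the left endpoint in $\Gamma_i$ of the current point. Crossing a cell of type less than $i$ does not move that endpoint. Crossing a cell of type $i$ from $\omega$ to $\omega'$ moves it along the edges $\omega$ and $\omega'$. No edge is used twice, and the endpoint returns to its starting position. Hence $\Gamma_i$ has a cycle of length at most $8r$, a contradiction. □

THEOREM 8. – *Let $\varphi:\mathbb N\to\mathbb N$ be nondecreasing, with $N\le\varphi(N)=N^{1+o(1)}$, and put $n(y)=\varphi(N(y/2))$. For every $k$ there is a system on the space of all functions on a finite set, in which $\|\cdot\|$ is a norm, $\mathfrak m$ is the expected supremum of the absolute value of a random linear functional, $H=6G$, and $D(t)=4+8t$. It has a finite class $\mathcal F$ with $\|f\|\le\delta:=3$ and $|f|\le\beta_0$, for which $\Delta_i\to0$ and*

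$$\int_0^3K(n(y))\,dy\le286,\qquad \mathfrak m(\mathcal F)\ge k/2.$$

*Consequently, for this $n(\cdot)$, no constant $C$ makes (2) valid for all systems, whichever minimal bracketings are used.*

*Proof.* – Fix integers $a\ge2$ and $r\ge1$, to be specified at the end. Apply Lemma 7 with $d$ sufficiently large in terms of $k,a,r,\varphi$. Put $M_l=\#\Omega/d_l$ and, for $1\le j\le k$,

$$b_j=a^{-2j-2},\qquad p_j=d/d_j.$$

*The system.* For each $j$ and each block $\kappa\in\mathcal K_j$, give $\mathcal X_{j,\kappa}=\{0,1\}^\kappa$ the product Bernoulli$(p_j)$ distribution, multiplied by $1/b_j$. Let $(\mathcal X,\mu)$ be the disjoint union of these measure spaces. For $\omega\in\kappa$ define

$$z_{j,\omega}=\{x\in\mathcal X_{j,\kappa}:x_\omega=1\},\qquad \psi_{j,\omega}=z_{j,\omega}/p_j-\mathcal X_{j,\kappa},\qquad \psi_\omega=\sum_j\psi_{j,\omega}.$$

The $\psi_{j,\omega}$ are orthogonal in $\mathcal L^2(\mu)$, and

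$$\mu\psi_{j,\omega}^2\le1/(b_jp_j),\qquad \mu|\psi_{j,\omega}|\le2/b_j,\qquad \psi_\omega\ge-1.$$

Let $S_{j,\omega}g=\mu(g\psi_{j,\omega})$ and $S_\omega=\sum_jS_{j,\omega}$. With $\omega$ uniform on $\Omega$, put

$$\mathfrak m(\mathcal G)=\mathbb P\sup_{\mathcal G}|S_\omega g|,\qquad \rho(g)=2\max_\omega\mu(|g|\psi_\omega^-),\qquad [g]=\max_\omega\mu|g\psi_\omega|,$$

$$\|g\|=\min\{[g_1]+(\mu g_2^2)^{1/2}:g=g_1+g_2\}.$$

Replacing $g_1$ by $\operatorname{sign}(g)\min(|g_1|,|g|)$ shows that a minimizing pair can be chosen with $|g_1|+|g_2|=|g|$.

Properties (i)–(iii) are immediate. If $|g|\le h$ then $|S_\omega g|\le S_\omega h+2\mu(h\psi_\omega^-)$, which gives (v). The pointwise bound

$$|g|\{|g|>\lambda\}\le2|g_1|+4g_2^2/\lambda,$$

together with $\psi_\omega^-\le1$, gives (vi) with $D(t)=4+8t$.

Let the *level* of $M$ be the least $l\in\{0,\dots,k\}$ with $M\le\sqrt d\,M_l$, or $k+1$ if there is none. Define $G(M)=a^l$ at level $l$. To check (iv), take $M$ functions with $\|g\|\le\delta$ and $|g|\le\delta a^{-l}$, and decompose each as above. Always $|S_\omega g_1|\le\delta$, and

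$$\sum_{j<l}|S_{j,\omega}g_2|\le2\delta a^{-l}\sum_{j<l}b_j^{-1}\le4\delta a^l.$$

For $j\ge l$, Bessel's inequality gives

$$\mathbb P\max_g|S_{j,\omega}g_2|\le\delta\Big(\frac{M}{b_jp_j\#\Omega}\Big)^{1/2}\le\delta\, b_j^{-1/2}d^{-1/4}\le\delta/k.$$

Thus (iv) holds with $H=6G$.

*The class.* Put $c_{j,\omega}(\omega)=1$. If some path from $\omega$ to $v$ passes through $i\le r$ cells, the first having type $j$, put $c_{j,\omega}(v)=1-i/r$. Otherwise put $c_{j,\omega}(v)=0$. Such paths are unique by Lemma 7(c). Let $\mathcal F$ consist of the functions

$$f_v=\sum_{j,\omega}b_j\,c_{j,\omega}(v)\,z_{j,\omega},\qquad v\in\Omega.$$

Since $S_{j,\omega}f_v=(1-p_j)c_{j,\omega}(v)$, these functions are distinct, and $S_\omega f_\omega\ge k/2$ for every $\omega$. Hence $\mathfrak m(\mathcal F)\ge k/2$.

*The brackets.* Fix a cell $\pi$ of type $l$. Put $w_{j,\omega}=1$ if some path from $\omega$ to $\pi$ contains at most $r$ cells, the first having type $j$, and put $w_{j,\omega}=0$ otherwise.

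For each $\omega$, at most one $j$ has $w_{j,\omega}=1$. For each block $\kappa\in\mathcal K_j$, at most one $\omega\in\kappa$ has $w_{j,\omega}=1$. Indeed, the paths from two such points would form a tree. The path between the two points in that tree would contain the first cell of one of the original paths, contradicting Lemma 7(c).

Since $b_j\mu(z_{j,\omega'}|\psi_{j,\omega}|)$ is at most $1$ for $\omega'=\omega$ and at most $2p_j$ otherwise, the function $W_\pi=\sum_{j,\omega}b_jw_{j,\omega}z_{j,\omega}$ satisfies

$$[W_\pi]\le1+2\sum_jp_j\le2.$$

For $v\in\pi$ we have $0\le f_v\le W_\pi+\sum_jb_jz_{j,v}$. Therefore $\|f_v\|\le3$ and $|f_v|\le1$.

Now take $v,v'\in\pi$. If $\omega\notin\pi$, or if $j=l$, then $|c_{j,\omega}(v)-c_{j,\omega}(v')|\le w_{j,\omega}/r$. If $\omega\in\pi$ and $j\ne l$, then $c_{j,\omega}(v)=\{v=\omega\}$. Hence

$$|f_v-f_{v'}|\le B_\pi:=\frac{W_\pi}{r}+\sum_{j\ne l}b_j\max_{\omega\in\pi}z_{j,\omega}. \tag{4}$$

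The terms of the last sum have disjoint supports. The squared $\mathcal L^2(\mu)$ norm of the $j$th term is at most $b_j$ when $j>l$, because $\pi$ lies in one block. It is at most $b_jd_lp_j\le b_j/d$ when $j<l$. For large $d$, therefore,

$$\|B_\pi\|\le2/r+2a^{-l-2}. \tag{5}$$

*The integral.* Choose $a=k+1$ and $r=a^{k+2}$. By (5), $N(y/2)\le M_l$ for $y\ge8a^{-l-2}$. Since $M_l\le d^{c(k,r)}$, the assumption on $\varphi$ gives $\varphi(M_l)\le\sqrt d\,M_l$ for large $d$. It follows that

$$G(n(y))\le1+\sum_{l=0}^ka^{l+1}\{y<8a^{-l-2}\}.$$

In particular $\beta_0=3$ and $\int_0^3G(n(y))\,dy\le11$. Also $K\le26G$. Finally, $\Delta_i\to0$ because $\beta_i\to0$ and $\mathcal X$ is finite. The last assertion follows from Lemma 6. □

PROPOSITION 9. – *The factor $92t$ in Lemma 4 cannot be replaced by a function of order $o(t)$.*

*Proof.* – Use the preceding construction with $k=1$ and $a=r\ge8$. At level 1 there is no index $j<l$, so the proof of (iv) allows us to reset $G=1$ and $H=6$ at that level.

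Bracket $\mathcal F$ first by $\mathcal P_0$ and then by $\mathcal P_1$. In each cell take one member as the approximating function and $B_\pi$ as the bracketing function. Both bracketings have size $\delta=3/r$.

With $N=M_1$ and $t=112r$, the number $M=\lfloor N^{1+1/t}\rfloor$ is at most $\sqrt d\,M_1$. Thus $K(M)=26$, and the truncations are inactive because $B_\pi\le2r^{-4}$. By (4), $\mathfrak m(R')\le2/r$. On the other hand, $S_\omega R(f_\omega)=1-p_1$ unless $\omega$ is the chosen member of its cell, so $\mathfrak m(R)\ge1/2$. The difference is at least $1/4$, while $t\delta K(M)$ does not depend on $r$. □

## 4. Nearly orthogonal densities

In Section 3 the slow decay was measured by the norm $[\,\cdot\,]$. To work in $\mathcal L^2$, we represent it instead by correlations between random signs.

Define $m_{-1}=m_0=1$ and

$$q_l=(2^{l+1}m_l)^{-2},\qquad m_{l+1}=m_l/q_l\qquad(l\ge0).$$

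Thus $m_j=\prod_{l<j}q_l^{-1}$ and $\sum_{l\ge0}m_l\sqrt{q_l}=1$. For a given $k$, put $\Lambda=4km_{k+1}^2$, $d=2\Lambda$ and $d_l=d^{2(k+1-l)}$.

LEMMA 10. – *For each $k$ there are arbitrarily large integers $L$ for which the following objects exist: a set $I$ with $Ld_0\le\#I\le L^2$; partitions of $I$ into cells of types $l=0,\dots,k$, of sizes $d_l$; and functions $\phi_{j,u}\in\{\pm1\}$ and $\psi_{j,u}$, for $1\le j\le k$ and $u\in I$, on a finite probability space $(\mathcal Y,Q)$. They satisfy:*

(a) *$\psi_{j,u}\ge-m_j$, $\ Q\psi_{j,u}=0$, $\ Q|\psi_{j,u}|\le2$, $\ Q(\psi_{j,u}\phi_{j,u})=1$, and $\sum_u\psi_{j,u}\equiv0$.*

(b) *For each $j$ and each cell of type $l$, the functions $\phi_{j,u}$ with $u$ in that cell agree outside a set of probability at most $2q_l$.*

(c) *Suppose $J\subseteq\{1,\dots,k\}$ and $\sum_jQg_j^2\le1$. Put $Z(u)=\sum_{j\in J}Q(g_j\psi_{j,u})$, with $u$ uniform on $I$. Then $\mathbb PZ^2\le2\Lambda/L$.*

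(d) *If, in addition, $J\subseteq\{l,\dots,k\}$ for some $0\le l\le k$, then $\mathbb PZ^2\{|Z|>2\}\le\Lambda^2d_{l+1}/\#I$.*

*Proof.* – Choose $r$ with $\Lambda(1-q_k)^r\le1$, and take $\Omega$ from Lemma 7. Let $E$ be the edge set of the incidence graph, and let $e_l(\omega)$ be the edge from $\omega$ to its cell of type $l$. Sets will be added modulo 2. For $z\subseteq E$, let $\partial z$ be the set of vertices of odd degree in $z$.

Let $I_0$ consist of all pairs $u=(\omega,z)$ with $z\subseteq E$. The cell of type $l$ containing $u$ consists of the pairs

$$(\omega',\ z+e_l(\omega)+e_l(\omega')),$$

where $\omega'$ runs through the cell of type $l$ containing $\omega$.

*Signs and densities.* Select each cell of $\Omega$ independently with probability $q_k$, and let $\Theta$ be the set of edges at selected cells. Give $u=(\omega,z)$ the *label* $(\partial z+\{\omega\},\,z\cap\Theta)$.

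For each $j$ and each possible label take the following variables, all independent of each other and of $\Theta$:

* a uniform sign $\sigma$;
* a uniform sign $\epsilon_e$ for each $e\in E$;
* for each cell $\pi$ of type $l\ne j$, a Bernoulli$(q_l)$ variable $\chi_\pi$.

Call $\pi$ *marked* when $\chi_\pi=1$. Cells of type $j$ are never marked. Write $\pi_l$ for the cell of type $l$ containing $\omega$. Using the variables attached to $j$ and to the label of $u$, define

$$\phi_{j,u}=\sigma\prod_{\substack{e\in z\\ e\text{ at a marked cell}}}\epsilon_e,\qquad X_u=\prod_{l<j}\frac{\chi_{\pi_l}}{q_l},\qquad X'_u=\prod_{l>j}\frac{\chi_{\pi_l}}{q_l},$$

$$\psi_{j,u}=X_u(X'_u-1)+X_uX'_u\,\phi_{j,u}.$$

Given $\Theta$, the variables $X_u,X'_u,\phi_{j,u}$ are independent, with means $1,1,0$. The first four assertions of (a) follow. Also $\sum_j\psi_{j,u}^2\le\Lambda$ pointwise.

The members of a cell of $I_0$ have a common label unless the underlying cell of $\Omega$ is selected. They then have a common sign unless that cell is marked. This proves (b).

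*Correlations.* Suppose $J\subseteq\{l,\dots,k\}$, and suppose $u=(\omega,z)$ and $u'=(\omega',z')$ are distinct and share no cell of type greater than $l$. We claim that

$$\Big|\sum_{j\in J}\mathbb P\,\psi_{j,u}\psi_{j,u'}\Big|\le1. \tag{6}$$

Given $\Theta$, each expectation vanishes unless the labels agree. Agreement means that $\zeta=z+z'$ avoids $\Theta$ and satisfies $\partial\zeta=\{\omega\}+\{\omega'\}$. We may assume the latter equality. If $\zeta$ meets more than $r$ cells, (6) follows from the choice of $r$.

Otherwise $\zeta$ is a nonempty forest with at most two vertices of odd degree. It is therefore a path from $\omega$ to $\omega'\ne\omega$. If these points share a cell, the path passes through that cell alone, so $u$ and $u'$ share a cell of the same type. That type is at most $l$.

Condition on a value of $\Theta$ for which the labels agree. Averaging over the signs turns the $j$th term of (6) into

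$$\mathbb P\,X_uX_{u'}(X'_u-1)(X'_{u'}-1)+\mathbb P\,X_uX'_uX_{u'}X'_{u'}\{\text{no cell on }\zeta\text{ is marked}\}.$$

The first expectation is zero, because $X'_u$ is independent of the other factors. If $X_uX'_u\ne0$, all cells at $\omega$ of type other than $j$ are marked. So the second expectation vanishes unless the first cell of $\zeta$ has type $j$. For that one value of $j$, the four factors are independent and the expectation lies in $[0,1]$. This proves (6).

*Balancing.* All the probabilities are rational. We may therefore realize the variables on a finite set $Y$ with the uniform distribution, with $L=\#Y$ arbitrarily large. Take $L\ge\#I_0$ and $L\ge\Lambda+1$.

Let $I=I_0\times Y$, with the cells of $I_0$ repeated in each copy. Let $Q$ be the uniform distribution on the permutations $x$ of $Y$, and put

$$\psi_{j,(u,\eta)}(x)=\psi_{j,u}(x(\eta)),\qquad \phi_{j,(u,\eta)}(x)=\phi_{j,u}(x(\eta)).$$

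The joint distributions within one copy are unchanged, and $\sum_\eta\psi_{j,(u,\eta)}\equiv0$. This completes (a). For $\eta\ne\eta'$,

$$Q\,\psi_{j,(u,\eta)}\psi_{j,(u',\eta')}=-\frac{\mathbb P\,\psi_{j,u}\psi_{j,u'}}{L-1}.$$

Hence (6) also holds between different copies. Moreover, for fixed $u\in I_0$, the $L$ vectors $(\psi_{j,(u,\eta)})_{j\in J}$ have a Gram matrix of operator norm at most $2\Lambda$. This proves (c).

For (d), suppose $|Z(u)|>2$ for exactly $T$ indices $u\in I$. Add the corresponding vectors $(\psi_{j,u})_{j\in J}$, with the signs of $Z(u)$. For each $u$, at most $2d_{l+1}$ indices are exempt from (6). By the Cauchy–Schwarz inequality,

$$4T^2\le T^2+2\Lambda d_{l+1}T.$$

Thus $T\le\Lambda d_{l+1}$, and (d) follows because $Z^2\le\Lambda$. □

From now on take $L$ so large that $\lambda:=\log L\ge2$ and $2\Lambda\lambda\le\sqrt L$. On $\{1,\dots,k\}\times\mathcal Y$ define a measure, signed measures, and functions by

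$$\mu g=\lambda\sum_jm_j^2\,Qg(j,\cdot),\qquad S_ug=\lambda\sum_jm_j\,Q\big(g(j,\cdot)\psi_{j,u}\big),\qquad F_u(j,\cdot)=\frac{\phi_{j,u}}{m_j\sqrt{k\lambda}}.$$

By (a), each $S_u$ has total mass zero, $S_u\ge-\mu$, and $\sum_uS_u=0$. Also

$$\mu F_u^2=1,\qquad S_{u'}F_u^2=0,\qquad S_uF_u=\sqrt{k\lambda}. \tag{7}$$

Put $M_l=\#I/d_l$, which is at least $L$. The function $|F_u|$ does not depend on $u$. By (b), the class $\{F_u\}$ has a bracketing of size $\sqrt{2q_l}$ in $\mathcal L^2(\mu)$ with at most $M_l$ cells: on the exceptional set use the approximation $0$ and the bound $|F_u|$.

Let $l(M)$ now be the least $l\in\{0,\dots,k\}$ with $M\le2M_l$, or $k+1$ if there is none. Put $h_*(M)=m_{l(M)-1}$.

We need a standard consequence of Bennett's exponential bound.

LEMMA 11. – *Consider $M$ random variables $W$. Suppose each is a sum of independent centered terms bounded in absolute value by $b$, and has variance at most $v$. For every $x>0$, with $\ell=\ell(M)$,*

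$$\mathbb P\max|W|\le\frac2x\big(b\ell^2+\ell\sqrt{ve^x}\big).$$

*Proof.* – Put $b'=b+\sqrt{ve^x}/\ell$. The inequality $e^{xy}\le1+xy+e^xy^2$ for $|y|\le1$ gives $\mathbb Pe^{\pm xW/b'}\le\exp(ve^x/b'^2)\le e^{\ell^2}$. By Jensen's inequality, $x\,\mathbb P\max|W|/b'\le\log(2M)+\ell^2=2\ell^2$. □

LEMMA 12. – *Let $u_1,u_2,\dots$ be independent and uniform on $I$, and let $\alpha_i\in[0,1]$ be finitely many weights. For $M$ functions with $|g|\le\beta$ and $(\sum_i\alpha_i^2)\mu g^2\le\delta^2$,*

$$\mathbb P\max_g\Big|\sum_i\alpha_iS_{u_i}g\Big|\le C_1\big(\delta\ell+\beta h_*(M)\ell^2\big),$$

*where $\ell=\ell(M)$ and $C_1$ is universal.*

*Proof.* – Let $l=l(M)$, and split the sum defining $S_u$ into the parts $j<l$ and $j\ge l$. Each part has the form $\sqrt{\lambda\mu g^2}\,Z(u)$, with $Z$ centered and as in Lemma 10(c). The corresponding weighted sum has variance at most $v=2\Lambda\lambda\delta^2/L$. We apply Lemma 11 with $x=\lambda/2$, so that $ve^x\le\delta^2$.

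For the part $j<l$, the summands are bounded by $2\lambda\beta\sum_{1\le j<l}m_j\le4\lambda\beta h_*(M)$. Its contribution is at most $16\beta h_*(M)\ell^2+2\delta\ell$.

The other part is present only if $l\le k$. In that case $M\le2M_l\le L^2$, so $\ell^2\le3\lambda$. Split $Z$ into $Z\{|Z|\le2\}$ and $Z\{|Z|>2\}$, and center both pieces. The first gives summands bounded by $4\delta\sqrt\lambda$, and contributes at most

$$16\delta\ell^2/\sqrt\lambda+2\delta\ell\le30\delta\ell.$$

By Lemma 10(d) and $d=2\Lambda$, the second gives a sum of variance at most $\delta^2\lambda/(4M_l)$. It contributes at most $\delta\sqrt{\lambda M/(4M_l)}$. This is at most $\delta\ell$, because $M/\log2M$ is nondecreasing on the positive integers and so $M/\ell^2\le2M_l/\lambda$. □

## 5. A stationary sequence

Write $N_2(y)$ for bracketing numbers in $\mathcal L^2(P)$.

THEOREM 13. – *Let $w:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. There are a nondecreasing function $h$ with $1\le h\le w$, a strictly stationary sequence $\{\xi_i\}$ with marginal $P$ on a countable set, and a countable class $\mathcal F$ of functions bounded by one, with the following properties.*

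(a) *For a universal constant $C_2$, every $n$, and any $M$ functions with $nPg^2\le\delta^2$ and $|g|\le\delta/(h(M)\ell(M))$,*

$$\mathbb P\max_g|\mathcal S_ng|\le C_2\,\delta\,\ell(M).$$

(b) *$\displaystyle\int_0^1h(N_2(y))\,\ell(N_2(y))\,dy<\infty$.*

(c) *Along a subsequence, $\sup_{\mathcal F}|\nu_nf|\to\infty$ in probability.*

*Remark.* – By (a), the choices (1) define a system with $G=h\ell$ and $H=C_2\ell$. Assertion (b) then says that $\int_0^1K(N_2(y))\,dy<\infty$. If instead $\int_0^1K(\lfloor N_2(y)^{1+\varepsilon}\rfloor)\,dy$ were finite for some $\varepsilon>0$, Theorem 5 and Lemma 6, applied to $\mathcal F/\sqrt n$ for large $n$, would give $\mathbb P\sup_{\mathcal F}|\nu_nf|=O(1)$.

*Proof.* – We use the construction of Section 4 once for each $s=1,2,\dots$, on disjoint sets $\mathcal X_s$. Start with $\bar h_1=1$. Given $\bar h_s$, put

$$k_s=(8^s\bar h_s)^2,\qquad \bar h_{s+1}=m_{k_s}.$$

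Choose $L_s$ so large that, besides the earlier requirements,

$$w(L_s)\ge m_{k_s},\qquad \lambda_s\ge m_{k_s}^2,\qquad L_s\ge2L_{s-1}^2\quad(s>1).$$

Denote the resulting objects by $I_s$, $\mu_s$, $S^s_u$, $F^s_u$ and $h_s$. The function $h_s$ equals one on $[1,L_s]$ and never exceeds $m_{k_s}$. Hence $h:=\sup_sh_s$ satisfies $1\le h\le w$.

*The sequence.* Put $n_s=\lceil2^s\mu_s(\mathcal X_s)\rceil$. Let $P=\sum_s\mu_s/n_s$, with any missing mass placed at one extra point.

Independently for each $s$, divide $\mathbb Z$ into consecutive intervals of length $n_s$, using a uniformly distributed offset. Assign independent uniform elements of $I_s$ to these intervals, and let $U_s(i)$ be the element assigned to the interval containing $i$. Given all these variables, let the $\xi_i$ be independent, with distributions

$$P_i=P+\sum_s2^{-s}S^s_{U_s(i)}/n_s.$$

These are probability measures, and $\mathbb PP_i=P$. The sequence is strictly stationary.

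*Proof of* (a). Put $\ell=\ell(M)$ and $\beta=\delta/(h(M)\ell)$. Write

$$\mathcal S_ng=\sum_{i\le n}(g(\xi_i)-P_ig)+\mathcal D_ng,\qquad \mathcal D_ng=\sum_{i\le n}(P_i-P)g.$$

Given the offsets, stage $s$ contributes to $\mathcal D_ng$ a sum of the kind in Lemma 12, multiplied by $2^{-s}$. The weights are the fractions of the intervals that lie in $\{1,\dots,n\}$. Thus $(\sum\alpha_i^2)\mu_sg^2\le(n/n_s)\mu_sg^2\le\delta^2$. Summing over $s$ gives

$$\mathbb P\max_g|\mathcal D_ng|\le2C_1\delta\ell.$$

The same bound applies to the functions $g^2/\beta$. Consequently $V:=\max_g\sum_{i\le n}P_ig^2$ satisfies

$$\mathbb PV\le\delta^2+2C_1\beta\delta\ell\le(1+2C_1)\delta^2.$$

Lemma 11, applied conditionally with $x=1$, bounds the expected maximum of the remaining sum by $4\beta\ell^2+2\ell\sqrt{e\,\mathbb PV}$. This proves (a).

*Proof of* (b). Put

$$\varepsilon_s=\frac{2^{-s}}{\bar h_s\sqrt{\lambda_s}},\qquad \mathcal F_s=\{\varepsilon_s\sqrt{n_s}\,F^s_u:u\in I_s\},\qquad \mathcal F=\bigcup_s\mathcal F_s,$$

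with each function extended by zero outside $\mathcal X_s$. Since $n_s\le2^{s+1}\lambda_sk_sm_{k_s}^2$, the members of $\mathcal F_s$ are bounded by $m_{k_s}/\sqrt{\lambda_s}\le1$. Their envelope has $\mathcal L^2(P)$ norm $\varepsilon_s$, and $\varepsilon_{s+1}\le\varepsilon_s/2$.

For $y\ge2\varepsilon_1$ we have $N_2(y)=1$. Suppose $2\varepsilon_{s+1}\le y<2\varepsilon_s$. One bracket covers all stages after $s$. Together with singletons for the earlier stages, this uses at most $1+\sum_{s'<s}L_{s'}^2\le L_s$ brackets. Hence

$$N_2(y)\le2L_s^2\le L_{s+1}.$$

Moreover, $N_2(y)\le2M_l$ if $y\ge\varepsilon_s\sqrt{2q_l}$, with $M_l$ taken from stage $s$. It follows that

$$\ell(N_2(y))\le2\sqrt{\lambda_s},\qquad h(N_2(y))\le\bar h_s+\sum_{l=0}^{k_s}m_l\{y<\varepsilon_s\sqrt{2q_l}\}.$$

This range of $y$ contributes at most $2\sqrt{\lambda_s}\,\varepsilon_s(2\bar h_s+\sqrt2)\le8\cdot2^{-s}$ to the integral. This proves (b).

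*Proof of* (c). Take $n=n_s$. The set $\{1,\dots,n\}$ is covered by two intervals of stage $s$, with weights $\alpha\ge1/2$ and $1-\alpha$. Let $u$ and $u'$ be the independent indices assigned to them. By (7),

$$\mathcal S_nF^s_u=2^{-s}\alpha\sqrt{k_s\lambda_s}+2^{-s}(1-\alpha)S^s_{u'}F^s_u+\sum_{i\le n}\big(F^s_u(\xi_i)-P_iF^s_u\big).$$

The second term has second moment at most one, by Lemma 10(c). So does the third, because (7) gives $\sum_{i\le n}P_i(F^s_u)^2=1$. Therefore

$$\sup_{\mathcal F}|\nu_{n_s}f|\ge\varepsilon_s\,\mathcal S_{n_s}F^s_u\ge2^{s-1}-O_p(\varepsilon_s).\qquad□$$

## 6. Some history

Adaptive truncation grew out of the work of Alexander, Bass, Ossiander and Pyke; see [4], [10], and the account in [14, Section 6]. Doukhan, Massart and Rio [7] carried it to absolutely regular sequences. Their argument accumulates the entropies of all coarser partitions, as does the recent treatment of geometric strong mixing by Dedecker, Kroll, Merlevède and Wendler [6]. For the logarithmic bounds in those papers, the accumulation costs only a constant.

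The closest earlier result is Pollard's Theorem 2 above. The axioms, the quantities $\Delta_i$, and the idea of a recursion between truncated remainders all come from [14]. Under the more specific assumption of a Rosenthal inequality of order $p$, Ben Hariz [5] obtained equicontinuity for uniformly bounded classes from an integral of $N^{1/p}$. A squared covering number also appears in the proof of the modulus of continuity bound in [9, Theorem 11.6]. That phenomenon concerns increments. Theorems 8 and 13 concern the supremum itself, for which ordinary chaining needs no extra power.

Several tools are borrowed from other subjects. Lemma 3 is the ball-growing construction of Awerbuch [2], developed further by Awerbuch and Peleg [3]. Large girth is the classical obstruction to sparse spanners [12]. The pairs $(\omega,z)$ in Lemma 10 describe copies of the mod 2 homology cover of a graph. Arzhantseva, Guentner and Špakula [1] and Ostrovskii [11] used the cuts of that cover to embed graphs of large girth. The counting argument for Lemma 10(d) is the Halász–Montgomery argument for large values, and Lemma 11 combines Bennett's bound with Pisier's method [13].

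Two questions are left open here. The norm in Theorem 8 is not Hilbertian, and we do not know whether an $\mathcal L^2$ example can exclude every $\varphi(N)=N^{1+o(1)}$. Also, Proposition 9 settles the dependence on $t$ for one step between arbitrary bracketings, but not for the resulting bound on $\mathfrak m(\mathcal F)$.
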